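\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,650pt},centering]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The least control that reverses a flock]
{The least control that reverses a flock in a large active harmonic lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
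Strikwerda, Tran and Tran steer a periodic, fully actuated harmonic lattice with
Rayleigh--Helmholtz forcing to flocks, assuming that the control bound exceeds the
peak $F_*$ of the propulsion force. We find the exact asymptotics of the bound
needed to stop or reverse a flock. On a lattice with $D^n$ sites whose spring
stiffness stays bounded relative to the activity, it is
\[
(\gamma_n+o(1))\frac{F_*}{\log D}\quad\text{as }D\to\infty,
\qquad \gamma_n=\frac{\Gamma(n/2)}{4}\Big(\frac{2e}{n}\Big)^{n/2},
\]
in every dimension $n\ge1$. Below this level, no control changes the sign of a
single velocity of a moving flock, so the same quantity bounds from below the
amplitude needed for steering arbitrary data to a flock of prescribed velocity.
Above it, any two strictly admissible flocks can be joined exactly. For a small
bound $M$ and a large enough lattice, the minimal reversal time is
$\exp((2\gamma_n+o(1))F_*/M)$ in diffusive units.
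\end{abstract}

\maketitle

\section{Introduction}

\subsection{Brief overview}

The Rayleigh--Helmholtz force $(\alpha-\beta v^2)v$, with $\alpha,\beta>0$, gives
a particle on a line two stable velocities $\pm\bar v$. An isolated particle can
be pushed from one to the other only by a force larger than $F_*$. Here
\[
\bar v=\sqrt{\frac{\alpha}{\beta}},\qquad
F_*=\frac{2}{3\sqrt3}\sqrt{\frac{\alpha^3}{\beta}}.
\]
Strikwerda, Tran and Tran \cite{STT} couple such particles by springs on a periodic
lattice, with one control of size at most $M$ at each site. They prove that, if
$M>F_*$, every state can be steered exactly to a prescribed, strictly admissible
flock. They show that this hypothesis is necessary for one site, and for homogeneous
data under a common control \cite[Remark 2]{STT}. This does not say what is
necessary when the sites are controlled independently.

The same constant appears in the earlier work of Carrillo, Kalise, Rossi and
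Tr\'elat on planar swarms. They point out that a weak control may be unable to leave
a basin of attraction, and they expect that their hypothesis can be relaxed for
particular potentials \cite[Remark 5]{CKRT}. A planar flock can be turned slowly at
constant speed. With scalar velocities, every particle has to cross the barrier.
Reversals caused by noise or by a small obstacle have been studied in other flocking
models \cite{Ben,Cod}.

We determine the cost of this crossing on a large lattice, including the leading
constant. Near a moving flock the elastic force diffuses, and a control of size $M$
can add a fixed multiple of $M$ to it on each dyadic length scale. The barrier can
therefore be reached at isolated places once $M\log D$ is comparable to $F_*$. The
main point of the construction is that nothing more has to be paid: fronts launched
from those places carry all the other sites across the barrier.

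Several ingredients have precedents. The unboundedness of second derivatives for
the heat equation with a bounded source is classical, and logarithmic losses are
familiar in its discretizations \cite{LV}. Following the quadratic part of a
solution from scale to scale, with errors controlled in BMO, is a method from the
theory of obstacle problems \cite{ALS}. Nesting perturbations that are exactly
quadratic on smaller and smaller sets is in the spirit of laminate constructions
\cite{CFM}. The reduction of fronts to an ODE was used for the Burridge--Knopoff
model with the same cubic friction in \cite{CEHP}. The fronts obtained there from
the ODE are supersonic, while ours are subsonic and lead into the unstable range of
velocities. As in \cite{STT}, we plan a trajectory and read the control off the
equation.

\subsection{Settings and main goals}

Let $n,D\in\N$, $h>0$ and $\Lambda=h\Z^n$. We study
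\begin{equation}\label{eq:wave}
w_{tt}-\Delta_hw=(\alpha-\beta w_t^2)w_t+u\quad\text{in }\Lambda\times(0,\infty),
\qquad \Delta_hw(l)=\sum_{l'\sim l}\frac{w(l')-w(l)}{h^2},
\end{equation}
where $l'\sim l$ denotes nearest neighbors. All data and controls have a period of
$D$ sites in each coordinate direction. We write $\cA_M$ for the set of such
measurable controls with $\|u\|_{L^\infty}\le M$.

\begin{defn}
A flock is a function $\varphi(l,t)=\bar\varphi(l)+ct$ with
$c\in\{0,\pm\bar v\}$. It is flat if $\bar\varphi$ is constant, admissible if
$\|\Delta_h\bar\varphi\|_\infty\le M$, and strictly admissible if
$\|\Delta_h\bar\varphi\|_\infty<M$.
\end{defn}

The admissible flocks are those that a control in $\cA_M$ can maintain. We address
two questions.
\begin{itemize}
\item[(1)] How small can $M$ be if a flock with velocity $-\bar v$ is to be stopped,
or turned into a flock with velocity $\bar v$?
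\item[(2)] How long does this take when $M$ is much smaller than $F_*$?
\end{itemize}

Besides $n$ and $M/F_*$, the problem has two dimensionless parameters, the size $D$
and the relative stiffness $\kappa=(\alpha h)^{-2}$; see \eqref{eq:sys} below.

\begin{ass}
A constant $\kappa_0>0$ is fixed, and
\begin{equation}\label{ass}
\kappa=(\alpha h)^{-2}\le\kappa_0 .
\end{equation}
\end{ass}

No smallness of $\kappa_0$ is required. Thus \eqref{ass} covers any fixed
$\alpha,\beta,h$ and any number of particles. In the normalization $h=1/D$ of
\cite{STT}, it reads $\alpha\ge D/\sqrt{\kappa_0}$. It excludes the continuum limit
at fixed $\alpha$.

\subsection{Main results}

Let $\cG_t(y)=(4\pi t)^{-n/2}e^{-|y|^2/4t}$, and let $\Delta_y$ be the Laplacian on
$\R^n$. Since $\Delta_y\cG_1=(|y|^2/4-n/2)\cG_1$, integration in polar coordinates
gives
\[
c_n:=\|\Delta_y\cG_1\|_{L^1}=\frac{2}{\Gamma(n/2)}\Big(\frac{n}{2e}\Big)^{n/2}.
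\]
We set $\gamma_n=1/(2c_n)$. For example, $\gamma_1=\sqrt{\pi e/8}$ and
$\gamma_2=e/4$. To a time horizon $T\in(0,\infty]$ we attach the length
\[
L=\min\Big\{D,\sqrt{T/(\alpha h^2)}\Big\}.
\]
In the next three statements, $\epsilon\in(0,1)$ is arbitrary and $L_0$ is a
sufficiently large number depending only on $n,\kappa_0,\epsilon$.

\begin{thm}\label{thm:lower}
Assume \eqref{ass}, $L\ge L_0$, and $M\le(1-\epsilon)\gamma_nF_*/\log L$. Let $w$
solve \eqref{eq:wave} with $u\in\cA_M$, starting from an admissible flock with
velocity $-\bar v$. Then
\[
w_t(l,t)<-\bar v/\sqrt3
\]
for all $l\in\Lambda$ and all finite $t\in[0,T]$.
\end{thm}

\begin{thm}\label{thm:upper}
Assume \eqref{ass}, $L\ge L_0$, and $M\ge(1+\epsilon)\gamma_nF_*/\log L$. There is
$u\in\cA_M$ that takes a flat flock with velocity $-\bar v$ exactly to a flat
stationary flock, and then to a flat flock with velocity $\bar v$, in total time at
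most $\alpha h^2L^2\le T$.
\end{thm}

Without a time limit, we obtain the following dichotomy.

\begin{thm}\label{thm:sharp}
Assume \eqref{ass} and $D\ge L_0$.
\begin{itemize}
\item[(i)] If $M\le(1-\epsilon)\gamma_nF_*/\log D$, no admissible moving flock can
be steered to a flock with a different velocity.
\item[(ii)] If $M\ge(1+\epsilon)\gamma_nF_*/\log D$, then for any strictly
admissible flocks $\varphi_1,\varphi_2$ there is $u\in\cA_M$ such that the solution
starting from $\varphi_1$ equals $\varphi_2$ for all large $t$.
\end{itemize}
\end{thm}

By (i), the hypothesis $M>F_*$ in \cite[Theorems 1.1--1.3]{STT}, with the target
velocity prescribed, cannot be lowered beyond $(\gamma_n-o(1))F_*/\log D$ in the
regime \eqref{ass}. By (ii), it can be lowered to $(\gamma_n+o(1))F_*/\log D$ when
the initial state is a strictly admissible flock. This includes the flat flock with
velocity $-\bar v$, for which a common control needs $M>F_*$ at every lattice size.
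We do not prove (ii) for arbitrary initial states.

For the proofs, put $x_l(t)=w(hl,\alpha h^2t)/(\alpha h^2\bar v)$ for $l\in\Z^n$,
and divide the control by $\alpha\bar v$. With $\Delta$ the lattice Laplacian of
unit spacing, \eqref{eq:wave} becomes
\begin{equation}\label{eq:sys}
\dot x=v,\qquad \kappa\dot v=\Delta x+f(v)+u,\qquad f(v)=v-v^3,\qquad |u|\le m,
\end{equation}
where $m=M/(\alpha\bar v)$. We write $r_*=1/\sqrt3$ and $F=f(r_*)$, so that
$m/F=M/F_*$. Sections \ref{sec:lower} and \ref{sec:upper} use these units, in which
$L=\min\{D,\sqrt T\}$. Unless stated otherwise, the constants $C,c>0$ depend only on
$n,\kappa_0,\epsilon$, and $o(1)$ refers to $L\to\infty$, uniformly in all other
parameters.

\subsection*{Organization of the paper}
Section \ref{sec:lower} contains the lower bound and Section \ref{sec:upper} the
construction. Section \ref{sec:time} deduces the asymptotics of the minimal time.

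\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We follow the solution until a velocity first comes close to $-r_*$ or reaches $-2$.
Up to that time, we show that the mean oscillation of $v$ is $O(m)$ on every scale.
This lets us linearize $f$ separately on each scale, with an error $O(m^2)$. We then
test the elastic force against a heat kernel whose clock is adjusted to each
linearization. The local diffusivity cancels, and only $c_n$ remains.

We may increase $m$ and assume that $m=(1-\epsilon)F/(2c_n\log L)$. Put
$g=\Delta x$, so that
\begin{equation}\label{eq:gv}
\dot g=\Delta v,\qquad \kappa\dot v=g+f(v)+u .
\end{equation}
Extend the solution to $t<0$ by $v=-1$ and $g=-u=g(0)$. Admissibility gives
$|u|\le m$ there as well. Choose $\eta\in(0,1-r_*)$ with
$f(-r_*-\eta)=-(1-\epsilon/2)F$, and let $I=[-2,-r_*-\eta]$. On $I$ we have
$a_*\le-f'\le11$ for some $a_*=a_*(\epsilon)>0$.

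Suppose that some velocity reaches $\partial I$ by time $T$. Let $t_0\le T$ be the
first such time, and translate the lattice so that the site is $0$. Since $f(-2)=6$,
\begin{equation}\label{eq:exit}
|f(v_0(t_0))|\ge(1-\epsilon/2)F .
\end{equation}
We shall contradict \eqref{eq:exit}.

For a constant $V\in I$, set $a=-f'(V)$ and $G=u+f(v)-f(V)+a(v-V)$. For $t\le t_0$,
\begin{equation}\label{eq:frozen}
g-av=\kappa\dot v-G+\text{const},\qquad |G|\le m+6|v-V|^2 .
\end{equation}
Differentiating in the sense of distributions, we get
\begin{equation}\label{eq:P}
\cP v=\partial_tG,\qquad \cP=\kappa\partial_t^2+a\partial_t-\Delta .
\end{equation}
In this section $\nabla$ denotes lattice differences, $\iint$ is the sum over $\Z^n$
combined with the integral in time, $N=n+2$, and
\[
\rho_R(l,t)=R^{-n-2}\big(1+|l|^2/R^2+t^2/R^4\big)^{-N}.
\]
An operator is called causal if its output before any given time depends only on its
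input before that time.

\begin{lem}\label{lem:linear}
Let $a\in[a_*,11]$ and $R\ge1$. There are a kernel $\Phi$ supported in $\{t\ge0\}$
and a causal, translation invariant operator $S$ with
\[
|\Phi|+R|\nabla\Phi|+R^2|\partial_t\Phi|\le C\rho_R,\qquad
\iint|SG|^2\rho_R\le C\iint|G|^2\rho_R ,
\]
and with the following property. If $v,G$ are bounded and periodic and satisfy
\eqref{eq:P} for $t<t_0$, then $v=\Phi*v+SG$ for $t<t_0$.
\end{lem}

\begin{proof}
Let $\lambda(k)=\sum_i(2-2\cos k_i)$ for $k\in[-\pi,\pi]^n$, and put
$\mu=R^{-2}+\lambda(k)$. The symbol of $1+R^2\cP$ is
$E=R^2(\mu-\kappa\omega^2+ia\omega)$. Its imaginary part gives
$|E|\ge aR^2|\omega|$. If $\kappa\omega^2\le\mu/2$, its real part gives
$|E|\ge R^2\mu/2$. Otherwise $|\omega|\ge\sqrt{\mu/(2\kappa_0)}\ge c\mu$, because
$\mu\le4n+1$. In the variables $\xi=Rk$ and $\zeta=R^2\omega$ we therefore have
\[
E=1+R^2\lambda(\xi/R)+ia\zeta-\kappa\zeta^2/R^2,\qquad
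|E|\ge c(1+|\xi|^2+|\zeta|).
\]
Every derivative of $E$ in $(\xi,\zeta)$ is $O(|E|)$. Hence every derivative of
$E^{-j}$ is $O(|E|^{-j})$.

Let $\cR$ be the operator with symbol $1/E$. It is causal, since both roots of
$\kappa s^2+as+\mu$ have negative real part. Let $\Phi$ be the kernel of
$\cR^{n+3}$, and let $S=R^2\partial_t\sum_{j=1}^{n+3}\cR^j$. The bounds on $\Phi$
follow by integrating by parts in the inverse Fourier transform, as
$(1+|\xi|+|\zeta|)|E|^{-n-3}$ has bounded integral. The symbol
$i\zeta\sum_jE^{-j}$ of $S$ is bounded together with its derivatives. Multiplication
by it, or by its conjugate, is thus bounded on the Sobolev space $H^N$ in the
variables $(\xi,\zeta)$. By Plancherel's theorem, the adjoint of $S$ is bounded on
$L^2(\rho_R^{-1})$. By duality, $S$ is bounded on $L^2(\rho_R)$.

Finally, $v-\cR v-R^2\partial_t\cR G$ is bounded and is annihilated by $1+R^2\cP$
for $t<t_0$. Each of its finitely many spatial Fourier modes vanishes, since a
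nonzero mode would be unbounded as $t\to-\infty$. Thus
$v=\cR v+R^2\partial_t\cR G$, and iteration gives the stated formula.
\end{proof}

Regard $v$ as a function on $\R^n\times(-\infty,t_0]$ that is constant in space on
the unit cube centered at each site. Let
$Q_R(y,t)=\{y':|y'-y|_\infty<R\}\times(t-R^2,t)$. For such a cylinder $Q$, let $v_Q$
be the mean of $v$ on $Q$, and put
\[
\osc(Q)=\Big(\frac1{|Q|}\int_Q|v-v_Q|^2\Big)^{1/2},\qquad
B(t)=\sup\big\{\osc(Q):Q\subset\R^n\times(-\infty,t)\big\}.
\]
We use the John--Nirenberg inequality \cite{JN} in the following form: if
$\osc(Q')\le B$ for all cylinders $Q'\subset Q$, then
$\int_Q|v-v_Q|^4\le C(n)B^4|Q|$. Its dyadic proof applies to parabolic cylinders,
each of which splits into $2^{n+2}$ cylinders of half the radius. The means of $v$
on $Q_R(z)$ and $Q_{2^jR}(z)$ differ by at most $CjB$. Summing over dyadic shells,
we obtain, for $z=(l,t)$ with $l\in\Z^n$, $t\le t_0$, and $R\ge1$,
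\begin{equation}\label{eq:JN}
\iint_{t'<t}|v(z')-v_{Q_R(z)}|^p\rho_R(z'-z)\le CB(t)^p,\qquad p=1,2,4 .
\end{equation}

\begin{lem}\label{lem:bmo}
If $L$ is large, then $B(t_0)\le Cm$, and
\begin{equation}\label{eq:pointwise}
|g+f(v)|+|\nabla v|+|\nabla g|\le Cm\qquad\text{on }\Z^n\times(-\infty,t_0].
\end{equation}
\end{lem}

\begin{proof}
Fix $\bar t\in[0,t_0]$, write $B=B(\bar t)$, and consider only times up to $\bar t$.
For $\sigma\in(0,1)$ set
\[
A=\sigma B+\sigma^{-(n+2)/2}(m+B^2).
\]
Until $\sigma$ is chosen, the constants do not depend on it.

We first treat cylinders of radius $r\ge1$. Let $z=(l,t)$ with $l\in\Z^n$. Apply
Lemma \ref{lem:linear} with $R=r/\sigma$ and $V=v_{Q_R(z)}$. The kernels
$\nabla\Phi$ and $\partial_t\Phi$ annihilate constants. By \eqref{eq:JN}, on the
cells meeting $Q_R(z)$ we thus have $|\nabla\Phi*v|\le CB/R$ and
$|\partial_t\Phi*v|\le CB/R^2$. So $\Phi*v$ varies by at most $C\sigma B$ on
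$Q_r(z)$. By causality, \eqref{eq:frozen}, and \eqref{eq:JN} with $p=4$,
\[
\frac1{|Q_r|}\int_{Q_r(z)}|SG|^2\le C\sigma^{-n-2}(m^2+B^4).
\]
Hence $\osc(Q_r(z))\le CA$. This extends to arbitrary centers, since any cylinder of
radius $r\ge1$ lies in one of radius $2r$ centered at a site.

We turn to small cylinders. The bound just proved gives
\begin{equation}\label{eq:neighbors}
\int_{t-1}^t|v_l-v_{l'}|\,ds\le CA\quad(l'\sim l),\qquad
\int_{t-1}^t|\dot g_l|\,ds\le CA .
\end{equation}
The function $d_l=g_l+f(v_l)$ satisfies $|d_l|\le m$ for $t\le0$, and
\[
\dot d_l=\dot g_l-k_l(t)(d_l+u_l),\qquad k_l=-f'(v_l)/\kappa\ge a_*/\kappa_0 .
\]
In the variation of constants formula, $d_l(0)$ and $u_l$ together contribute at
most $m$. By \eqref{eq:neighbors}, the term $\dot g_l$ contributes at most $CA$.
Since $m\le A$, we get $|d_l|\le CA$. It follows that $f(v_l)=d_l-g_l$, and hence
$v_l$, varies by at most $CA$ on each time interval of length one. The first bound
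in \eqref{eq:neighbors} now gives $|\nabla v|\le CA$ pointwise. Thus
$\osc(Q)\le CA$ also for radii less than one.

We have shown that $B\le CA$. Fixing $\sigma$ small, we conclude that
\[
B(\bar t)\le C_1\big(m+B(\bar t)^2\big)\qquad\text{for }0\le\bar t\le t_0 .
\]
The function $B$ is continuous, because $v$ is uniformly continuous in time, and
$B(0)=0$. If $4C_1^2m<1$, the last inequality excludes the value $2C_1m$. Therefore
$B(t_0)\le2C_1m$ and $A\le Cm$. This proves the bounds on $g+f(v)$ and $\nabla v$,
and these imply the bound on $\nabla g$.
\end{proof}

Let $p_\theta$ be the heat kernel on $\Z^n$, with Fourier transform
$e^{-\theta\lambda(k)}$. Substituting $\xi=\sqrt\theta\,k$ and integrating by parts
gives
\begin{equation}\label{eq:heat}
|\nabla^ip_\theta(l)|\le C\theta^{-(n+i)/2}(1+|l|^2/\theta)^{-N}
\qquad(\theta\ge1,\ 0\le i\le3).
\end{equation}
The same substitution shows that
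$\theta^{1+n/2}\Delta p_\theta(\lfloor\sqrt\theta\,y\rfloor)\to\Delta_y\cG_1(y)$.
By dominated convergence,
\begin{equation}\label{eq:cn}
\lim_{\theta\to\infty}\theta\,\|\Delta p_\theta\|_{\ell^1}=c_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $J$ be the least integer with $4^J\ge L^2\log L$. Starting from $t_0$, define
recursively
\[
V_j=v_{Q_{2^j}(0,t_j)},\qquad a_j=-f'(V_j),\qquad t_{j+1}=t_j-3\cdot4^ja_j .
\]
Let $G_j$ be the function $G$ associated with $V_j$. For $4^j\le\theta\le4^{j+1}$,
put
\[
t(\theta)=t_j-a_j(\theta-4^j),\qquad H(\theta)=\langle g(t(\theta)),p_\theta\rangle,
\]
where the brackets denote summation over $\Z^n$. Since $\Delta p_\theta$ has sum
zero, \eqref{eq:gv} and \eqref{eq:frozen} give
\begin{equation}\label{eq:H}
H'(\theta)=\langle g-a_jv,\Delta p_\theta\rangle
=\langle\kappa\dot v-G_j,\Delta p_\theta\rangle .
\end{equation}

On this interval, $|t(\theta)-t_j|\le33\cdot4^j$. So \eqref{eq:heat} gives
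$|\Delta p_\theta(l)|\le C\rho_{2^j}(l,t(\theta)-t_j)$. By \eqref{eq:frozen},
\eqref{eq:JN} and Lemma \ref{lem:bmo},
\[
\int_{4^j}^{4^{j+1}}|\langle G_j,\Delta p_\theta\rangle|\,d\theta
\le m\int_{4^j}^{4^{j+1}}\|\Delta p_\theta\|_{\ell^1}\,d\theta+Cm^2 .
\]
For the inertial term, integration by parts in $\theta$ yields
\[
\int_{4^j}^{4^{j+1}}\langle\kappa\dot v,\Delta p_\theta\rangle\,d\theta
=-\frac{\kappa}{a_j}\Big[\langle v,\Delta p_\theta\rangle\Big]_{4^j}^{4^{j+1}}
+\frac{\kappa}{a_j}\int_{4^j}^{4^{j+1}}\langle v,\Delta^2p_\theta\rangle\,d\theta .
\]
Move one difference onto $v$ in each bracket. By \eqref{eq:pointwise} and
\eqref{eq:heat}, the right side is $O(2^{-j}m)$. We now sum over $j<J$ and use
\eqref{eq:cn}:
\[
|H(1)-H(4^J)|\le(c_n+o(1))\,m\log4^J+CJm^2+Cm=(1-\epsilon)F+o(1).
\]

By \eqref{eq:pointwise}, $H(1)=-f(v_0(t_0))+O(m)$. We claim that $H(4^J)=o(1)$. If
$L=\sqrt T$, then $t_J\le L^2-a_*(4^J-1)<0$, so $|H(4^J)|\le m$. If $L=D$, we use
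that $g$ is bounded by $C$ and has mean zero on the torus. Expanding it in a Fourier
series, and using $\lambda(2\pi i/D)\ge16|i|^2/D^2$ for $|i|_\infty\le D/2$, we find
\[
|H(4^J)|\le C\sum_{i\in\Z^n\setminus\{0\}}e^{-16|i|^2\log L}=o(1).
\]
Thus $|f(v_0(t_0))|\le(1-\epsilon)F+o(1)$, which contradicts \eqref{eq:exit} for
large $L$. All velocities therefore stay in $I$ up to time $T$.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper}--\ref{thm:sharp}}\label{sec:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

We build a smooth function $x(y,t)$ on $\R^n\times\R$ for which
$\Delta_yx+f(x_t)$ is small, and restrict it to the lattice at the end. Throughout
this section, $\nabla$ is the ordinary gradient in $y$.

For $0\le g\le F$, the equation $g+f(v)=0$ has one root in $[-1,-r_*]$ and one in
$[-r_*,0]$. We refer to these as the stable and unstable branches. They meet at
$g=F$. Starting from the moving flock, we raise the elastic force along the stable
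branch until it equals $F$ near a periodic set of points. The same profile can be
unloaded along the unstable branch at the same cost, ending at rest. We join the two
motions by a thin front on a surface $t=\tau(y)$. Such a front degenerates where
$\nabla\tau=0$, so we place the critical points of $\tau$ where the branches meet.

Put $\epsilon'=\epsilon/4$ and $\cC_r=\{(y,t):|y|\le r,\ |t|\le r^2\}$. The first
lemma provides the building block.

\begin{lem}\label{lem:block}
There are $K>1$ and $b\in C_c^\infty(\R^n\times\R)$, depending only on $n$ and
$\epsilon$, such that $b$ is supported in the interior of $\cC_1$ and
\begin{align}
b&=\mathrm{const}+t+\frac{|y|^2}{2n}&&\text{on }\cC_{1/K},\label{eq:b1}\\
|b_t-\Delta_yb|&\le\frac{1+\epsilon'}{2c_n\log K}&&\text{for }t\le0.\label{eq:b2}
\end{align}
\end{lem}

\begin{proof}
Here the constants depend only on $n$. Let $0<\delta<1/2$ and $R>2$. Choose a radial
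$\sigma\in C_c^\infty(\R^n)$ with $|\sigma|\le1$ and
$\int\sigma\,\Delta_y\cG_1\ge(1-\delta)c_n$. Choose $\zeta\in C_c^\infty((1,R^2))$
with $0\le\zeta\le1$ and $\zeta=1$ on $[2,R^2/2]$. Let $\psi$ be the bounded solution
of
\[
\psi_t-\Delta_y\psi=\zeta(-t)\,\sigma\big(y/\sqrt{-t}\big),\qquad
\psi=0\ \text{ for }t\le-R^2,
\]
where the source is zero for $t\ge-1$. It is smooth and radial in $y$. Duhamel's
formula gives $|\psi|\le R^2$, $|\nabla\psi|\le CR$, and
\[
A:=\psi_t(0,0)=\Delta_y\psi(0,0)
=\int\zeta(s)\frac{ds}{s}\int\sigma\,\Delta_y\cG_1\,dy
\ge(1-\delta)c_n\log\frac{R^2}{4}.
\]
For $|t|\le1/2$ and $i+2k\ge3$, it also gives
$|\nabla^i\partial_t^k\psi|\le C\int_1^\infty s^{-i/2-k}\,ds\le C$. Hence
\[
q=\psi-\psi(0,0)-A\Big(t+\frac{|y|^2}{2n}\Big)
\]
solves the heat equation on $\cC_\delta$, and satisfies $|q|\le C\delta^3$ and
$|\nabla q|\le C\delta^2$ there.

Fix a smooth $0\le\chi\le1$, equal to one on $\cC_{1/2}$ and supported in the
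interior of $\cC_1$. Let $\chi_r(y,t)=\chi(y/r,t/r^2)$ and $\varrho=R/\delta$. By the
bounds above, $\tilde b=\chi_\varrho\psi-\chi_\delta q$ satisfies
$|\tilde b_t-\Delta_y\tilde b|\le1+C\delta$ for $t\le0$. It equals $\psi-q$ on
$\cC_{\delta/2}$. Put
\[
b(y,t)=A^{-1}\varrho^{-2}\,\tilde b(\varrho y,\varrho^2t),\qquad K=2R/\delta^2 .
\]
Then \eqref{eq:b1} holds, and $|b_t-\Delta_yb|\le(1+C\delta)/A$ for $t\le0$. Taking
first $\delta$ small and then $R$ large gives \eqref{eq:b2}.
\end{proof}

\subsubsection*{Scales and levels}
Let $\ell=D/(2\lceil2D/L\rceil)$. Then $L/6\le\ell\le L/4$, and $D$ is an integer
multiple of $2\ell$. Let $J$ be the largest integer with
$K^Je^{\sqrt J}\le\ell/2$, and put $r_j=K^{-j}\ell/2$. We have
\begin{equation}\label{eq:J}
J\log K=(1+o(1))\log L,\qquad r_J\ge e^{\sqrt J}.
\end{equation}

We divide $[0,F]$ into steps that become shorter near $F$. Set
\[
\vartheta(s)=\frac{(1+\epsilon')s^2}{s+\epsilon'},\qquad
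g_j=F-F\vartheta(1-j/J),\qquad \delta_j=g_{j+1}-g_j .
\]
On $[0,1]$ the function $\vartheta$ is convex, $0\le\vartheta'\le1+\epsilon'$, and
$\sqrt\vartheta$ is Lipschitz. In particular $g_0=0$, $g_J=F$, and
\begin{equation}\label{eq:delta}
FJ^{-2}\le\delta_j\le(1+\epsilon')F/J .
\end{equation}
Let $v_j^-\in[-1,-r_*]$ and $v_j^+\in[-r_*,0]$ solve $f(v_j^\pm)=-g_j$. Then
$v_0^-=-1$, $v_0^+=0$ and $v_J^\pm=-r_*$. We have
$F+f(v)=(v+r_*)^2(2r_*-v)$, and $v\mapsto(v+r_*)\sqrt{2r_*-v}$ has positive
derivative on $[-1,0]$. Since $\sqrt\vartheta$ is Lipschitz, it follows that
\begin{equation}\label{eq:vsteps}
|v^\pm_{j+1}-v^\pm_j|\le C/J .
\end{equation}
The number $a_j^\pm=\delta_j/(v^\pm_{j+1}-v^\pm_j)$ is the mean of $-f'$ between
consecutive levels. Hence $a_j^->0>a_j^+$ and $c/J\le|a_j^\pm|\le2$. Moreover,
$|a_j^\pm|$ decreases in $j$, because $|f'|$ decreases toward $-r_*$ on both
branches.

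\subsubsection*{Loading and unloading}
Define
\begin{equation}\label{eq:Ypm}
Y^\pm(y,s)=v_0^\pm s+\sum_{z\in\ell\Z^n}\sum_{j=0}^{J-1}
\delta_jr_j^2\,b\Big(\frac{y-z}{r_j},\frac{s}{a_j^\pm r_j^2}\Big).
\end{equation}
Terms with different $z$ have disjoint supports. The two functions agree at $s=0$,
and we write
\begin{gather*}
X=Y^\pm(\cdot,0),\qquad V^\pm=Y_s^\pm(\cdot,0),\\
r=\dist(y,\ell\Z^n),\qquad \hat r=\max\{r,r_J\},\qquad
\mu=\frac{(1+\epsilon')^2F}{2c_nJ\log K}.
\end{gather*}

\begin{lem}\label{lem:load}
The following hold.
\begin{itemize}
\item[(a)] $|\Delta_yY^\pm+f(Y^\pm_s)|\le\mu+CJ^{-2}$ when $\pm s\ge0$.
\item[(b)] $|f(V^+)-f(V^-)|\le CJ^{-2}$. Moreover, $V^-$ and $V^+$ lie within $C/J$
of $[-1,-r_*]$ and $[-r_*,0]$, respectively.
\item[(c)] $Y^+=Y^-$ when $r\le r_J$ and $|s|\le cr_J^2/J$.
\item[(d)] $|\nabla^i\partial_s^kY^\pm|\le CJ^k\hat r^{\,2-i-2k}$ when $i+2k\ge2$ and
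$i+k\le4$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a sign and omit it from the notation. Let $z$ be a point of $\ell\Z^n$ nearest
to $y$. The $j$-th term centered at $z$ is supported in
$Z_j=\{|y-z|\le r_j,\ |s|\le|a_j|r_j^2\}$. Since $|a_{j+1}|\le|a_j|$, these cylinders
are nested, and \eqref{eq:b1} applies to that term on $Z_{j+1}$. There its Laplacian
is $\delta_j$ and its $s$-derivative is $v_{j+1}-v_j$.

Let $j\le J-1$ be the largest index with $(y,s)\in Z_j$, and take $j=0$ if there is
none. The earlier terms telescope and the later ones vanish, so
\[
\Delta_yY=g_j+\delta_j\,\Delta_yb,\qquad Y_s=v_j+(v_{j+1}-v_j)\,b_t .
\]
The derivatives of $b$ are evaluated at the argument of the $j$-th term. Comparing
$f$ with its secant and using \eqref{eq:vsteps}, we get
\begin{equation}\label{eq:secant}
f(Y_s)=-g_j-\delta_jb_t+O(J^{-2}).
\end{equation}
For $\pm s\ge0$, the time argument of $b$ in $Y^\pm$ is nonpositive. So (a) follows
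from \eqref{eq:b2} and \eqref{eq:delta}. At $s=0$, neither $j$ nor the argument of
$b$ depends on the sign. Thus \eqref{eq:secant} and the formula for $Y_s$ give (b).
In the region in (c), \eqref{eq:b1} applies to all $J$ terms, and both functions
equal $-r_*s+Fr^2/(2n)$ plus the same constant. For (d), the $j$-th term contributes
at most $C\delta_jJ^kr_j^{2-i-2k}$, and it contributes only if $r_j\ge\hat r$. We sum
these bounds using $\sum_j\delta_j=F$.
\end{proof}

\subsubsection*{The front}
Let $d=V^+-V^-$ and $\lambda=-2V^--V^+$. By Lemma \ref{lem:load}(b), for large $J$
we have $d\ge-C/J$, and both $\lambda$ and $\lambda-d$ lie in $[1/2,3]$. Since $f$ is
a cubic without a quadratic term, for every $\theta\in\R$,
\begin{equation}\label{eq:cubic}
f(V^-+\theta d)=(1-\theta)f(V^-)+\theta f(V^+)-d^2\theta(1-\theta)(\lambda-d\theta).
\end{equation}

For parameters with $\lambda,\lambda-d\in[1/2,3]$, consider the equation
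\[
\Theta'(\xi)=\Theta(1-\Theta)(\lambda-d\Theta),\qquad 0<\Theta<1 .
\]
If $\Theta(0)=1/2$, then $\eta=\log(\Theta/(1-\Theta))$ is determined by
\[
\xi=\int_0^\eta\Big(\lambda-\frac{d}{1+e^{-s}}\Big)^{-1}ds .
\]
Thus $1/2\le\eta'\le3$, and the derivatives of $\eta$ in $(\xi,\lambda,d)$ grow at
most polynomially in $\xi$. So $\Theta$ tends to $0$ at $-\infty$ and to $1$ at
$+\infty$ exponentially fast, together with all derivatives and uniformly in the
parameters. Translate $\Theta$ so that
$\int_\R(\Theta-\mathbf 1_{\{\xi>0\}})\,d\xi=0$. The shift is smooth in
$(\lambda,d)$. Fix a smooth $\chi_0$, equal to one on $[-1/2,1/2]$ and supported in
$(-1,1)$, and put
\[
\Psi(\xi;\lambda,d)=\xi_++\chi_0(\xi/J)\Big(\int_{-\infty}^\xi\Theta\,d\xi'-\xi_+\Big).
\]
This function is smooth and equals $\xi_+$ for $|\xi|\ge J$. For $|\xi|\le J$ it is
$O(J)$, and its derivatives of orders one to three are bounded. The expression in
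parentheses decays exponentially at both ends, so
\begin{equation}\label{eq:Psi}
\Psi''=\Psi'(1-\Psi')(\lambda-d\Psi')+O(e^{-cJ}).
\end{equation}

The position and the width of the front are
\[
\tau(y)=\nu\ell^2\sum_{i=1}^n\cos\frac{\pi y_i}{\ell},\qquad
W(y)=\frac{|\nabla\tau(y)|^2}{\sqrt{d(y)^2+J^{-2}}},\qquad
\text{where }\nu=e^{-J^{1/3}} .
\]
The critical set of $\tau$ is $\ell\Z^n$, and
\begin{equation}\label{eq:tau}
|\nabla^i\tau|\le C\nu\hat r^{\,2-i}\quad(1\le i\le4),\qquad
c\nu^2r^2\le W\le CJ\nu^2r^2 .
\end{equation}
Write $Y^+-Y^-=s\,q(y,s)$, where
$q=\int_0^1(Y^+_s-Y^-_s)(y,\theta s)\,d\theta$. Note that $q(y,0)=d(y)$. For
$y\notin\ell\Z^n$, define
\[
Y=Y^-+U,\qquad U(y,s)=q(y,s)\,W(y)\,\Psi\Big(\frac{s}{W(y)};\lambda(y),d(y)\Big).
\]
Then $Y=Y^\pm$ when $\pm s\ge JW$. If $r<r_J$, then $JW\le CJ^2\nu^2r_J^2$, so $q$
vanishes for $|s|\le JW$ by Lemma \ref{lem:load}(c). For such $y$ we therefore have
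$Y=Y^\pm$ whenever $\pm s\ge0$. By (c) again, this formula extends $Y$ smoothly
across $\ell\Z^n\times\R$. Finally, set
\begin{equation}\label{eq:x}
x(y,t)=-\tau(y)+Y\big(y,t-\tau(y)\big).
\end{equation}

\begin{lem}\label{lem:residual}
For large $J$, everywhere on $\R^n\times\R$,
\[
|\Delta_yx+f(x_t)|\le\mu+CJ^{-2},\qquad |x_{tt}|+|\nabla^3x|\le J^{-2}.
\]
\end{lem}

\begin{proof}
We use repeatedly that $J^C\nu$ and $J^C\nu^{-C}/r_J$ are $o(J^{-2})$ for each fixed
$C$. The chain rule gives $x_t=Y_s$ and
\begin{equation}\label{eq:chain}
\Delta_yx=\Delta_yY-(1+Y_s)\Delta_y\tau-2\nabla\tau\cdot\nabla Y_s
+|\nabla\tau|^2Y_{ss}.
\end{equation}
We call $\{r\ge r_J,\ |s|\le JW\}$ the layer. Outside the layer, $Y=Y^\pm$ with
$\pm s\ge0$. There the last three terms of \eqref{eq:chain} are $O(J^2\nu)$, by
Lemma \ref{lem:load}(d) and \eqref{eq:tau}. So the first estimate follows from Lemma
\ref{lem:load}(a).

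In the layer, $\hat r=r$ and $|s|\le CJ^2\nu^2r^2$. For $i+k\le3$, Lemma
\ref{lem:load}(d) and \eqref{eq:tau} give
\[
|\nabla^i\partial_s^kq|\le J^Cr^{-i-2k},\qquad
|\nabla^id|+|\nabla^i\lambda|\le J^Cr^{-i},\qquad
|\nabla^iW|\le J^CWr^{-i}.
\]
Since $W\le r^2$ and $|s/W|\le J$, the product and chain rules yield
\begin{equation}\label{eq:U}
|\nabla^i\partial_s^kU|\le J^CW^{1-k}r^{-i}\qquad(i+k\le3).
\end{equation}
Moreover, $q-d$, $Wq_s$ and $W^2q_{ss}$ are all $O(J^C\nu^2)$. Therefore
\[
U_s=d\Psi'+O(J^C\nu^2),\qquad WU_{ss}=d\Psi''+O(J^C\nu^2).
\]
By Lemma \ref{lem:load}(d) and the bound on $|s|$, we also have
$Y^-_s=V^-+O(J^C\nu^2)$ and $\Delta_yY^-=\Delta_yX+O(J^C\nu^2)$. Insert these facts
into \eqref{eq:chain}. The only terms that are not $O(J^C\nu)$ are $\Delta_yY^-$ and
$|\nabla\tau|^2U_{ss}$. Hence
\[
x_t=V^-+d\Psi'+O(J^C\nu),\qquad
\Delta_yx=\Delta_yX+d\sqrt{d^2+J^{-2}}\;\Psi''+O(J^C\nu).
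\]
Because $d\ge-C/J$, we have $d\sqrt{d^2+J^{-2}}=d^2+O(J^{-2})$. Apply
\eqref{eq:cubic} with $\theta=\Psi'$. By \eqref{eq:Psi}, its last term cancels
$d^2\Psi''$ up to $O(e^{-cJ})$. Lemma \ref{lem:load}(b) then gives
\[
\Delta_yx+f(x_t)=\Delta_yX+f(V^-)+O(J^{-2}).
\]
Lemma \ref{lem:load}(a) at $s=0$ completes the proof of the first estimate.

For the second estimate, Lemma \ref{lem:load}(d), \eqref{eq:tau} and \eqref{eq:U}
give
\[
|\nabla^i\partial_s^kY|\le J^C\nu^{-C}\hat r^{\,2-i-2k}
\qquad(i+2k\ge2,\ i+k\le3)
\]
everywhere. This bounds $x_{tt}=Y_{ss}$. Apart from $-\nabla^3\tau$, each term of
$\nabla^3x$ is a product of $\nabla^i\partial_s^kY$ and $k$ derivatives of $\tau$,
whose orders are positive and sum to $3-i$. By \eqref{eq:tau}, every term is at most
$J^C\nu^{-C}/\hat r=o(J^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The function \eqref{eq:x} has period $2\ell$, and hence period $D$, in each space
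variable. Restrict it to $\Z^n$ and define $u=\kappa x_{tt}-\Delta x-f(x_t)$. By
Taylor's formula, $|\Delta x-\Delta_yx|\le C\|\nabla^3x\|_\infty$. Lemma
\ref{lem:residual}, \eqref{ass} and \eqref{eq:J} give
\[
|u|\le\mu+CJ^{-2}=\big((1+\epsilon')^2+o(1)\big)\frac{\gamma_nF}{\log L}<m
\]
for large $L$.

For large $J$ we have $|\tau|\le\ell^2$ and $JW\le\ell^2$. The double sum in
\eqref{eq:Ypm} vanishes for $|s|\ge\ell^2$. Consequently,
\[
x=-t\quad\text{for }t\le-2\ell^2,\qquad x=-\tau\quad\text{for }t\ge2\ell^2 .
\]
Thus $u$ takes a flat flock with velocity $-1$ to the stationary profile $-\tau$ in
time $4\ell^2$. The system is invariant under translations of $t$ and $x$, so the
starting time and position play no role.

Next we flatten the profile with the cubic $p(s)=3s^2-2s^3$ used in \cite{STT}.
Follow $-(1-p(s))\tau$, where $s=(t-2\ell^2)/\ell^2\in[0,1]$. Along this path the
velocity, the acceleration and the lattice Laplacian are $O(\nu)$. The control is
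thus $O(\nu)$, which is less than $m$. We arrive at a flat stationary flock.

Finally, apply $u=m$ at every site. The state stays flat, and
$\kappa\dot v=f(v)+m\ge m$ while $0\le v\le1$. So $v$ reaches $1$ within time
$\kappa_0/m$, and we then set $u=0$. The total time is at most
$5\ell^2+C\log L\le L^2$.
\end{proof}

\begin{rem}
The kernel $\Delta_y\cG$ enters both proofs, which is why the constants agree. In
\eqref{eq:H}, its lattice version is the weight against which any control is
measured. In Lemma \ref{lem:block}, the source is chosen to approximate its sign. The
slopes of $f$ affect only the time spent on each scale.
\end{rem}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $T=\infty$, so that $L=D$. Part (i) follows from Theorem \ref{thm:lower} and the
symmetry $(x,u)\mapsto(-x,-u)$.

For (ii), first consider two strictly admissible flocks $A+Vt$ and $A'+Vt$ with the
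same velocity $V\in\{0,\pm1\}$. Starting at any time $t_1$, interpolate as in
\cite[Section 3]{STT}:
\[
x(t)=Vt+A+p\Big(\frac{t-t_1}{T_1}\Big)(A'-A),\qquad t_1\le t\le t_1+T_1 .
\]
Since $f(V)=0$, the control along this path is bounded by
$\max\{\|\Delta A\|_\infty,\|\Delta A'\|_\infty\}$ plus a quantity that tends to zero
as $T_1\to\infty$. It is less than $m$ for large $T_1$. Afterwards, $u=-\Delta A'$
maintains the second flock.

It remains to change the velocity of a flat flock. Theorem \ref{thm:upper} and
symmetry provide the transitions $-1\to0\to1$ and $1\to0\to-1$. We join $\varphi_1$
to a flat flock, change its velocity to that of $\varphi_2$, and join the result to
$\varphi_2$.
\end{proof}

\section{Connection to the minimum-time problem}\label{sec:time}

A minimum-time problem for \eqref{eq:wave} is formulated in \cite[Section 4]{STT},
with a target containing flocks of both directions. We consider the version in which
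the direction is prescribed, and return to the original units. Let $T_{\min}$ be the
infimum of the times at which a control in $\cA_M$ can bring a flat flock with
velocity $-\bar v$ to a state with $w_t\equiv\bar v$.

\begin{cor}
Assume \eqref{ass}. For each $\epsilon\in(0,1)$ there is
$m_0=m_0(n,\kappa_0,\epsilon)>0$ such that, if $0<M\le m_0F_*$ and
$\log D\ge(1+\epsilon)\gamma_nF_*/M$, then
\[
\exp\Big(2(1-\epsilon)\frac{\gamma_nF_*}{M}\Big)\le\frac{T_{\min}}{\alpha h^2}
\le\exp\Big(2(1+\epsilon)\frac{\gamma_nF_*}{M}\Big).
\]
The same bounds hold for the target $w_t\equiv0$.
\end{cor}

\begin{proof}
Let $L_\pm=\exp((1\pm\epsilon)\gamma_nF_*/M)$. For small $m_0$ we have
$L_0\le L_-\le L_+\le D$. Apply Theorem \ref{thm:lower} with $T=\alpha h^2L_-^2$, and
Theorem \ref{thm:upper} with $T=\alpha h^2L_+^2$.
\end{proof}

Once the lattice is large enough for reversal, adding particles therefore does not
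change the exponential order of the minimal time.

\section{Conclusion}

Under Assumption 1, the control bound needed to stop or reverse a flock is
$(\gamma_n+o(1))F_*/\log D$. To leading order, this is already the cost of bringing a
single velocity to $-\bar v/\sqrt3$. Our controls are open-loop and pass through
unstable states, and we make no claim about their robustness.

Two matters are not settled here. For steering from arbitrary initial states we have
proved only the lower bound, and states other than flocks might require a larger
amplitude. Also, the proof of Theorem \ref{thm:lower} uses \eqref{ass} at the scale of
the lattice spacing, so it says nothing about the limit $\alpha h\to0$.

\end{document}
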